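\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=0.2em}

\newcommand{\eps}{\epsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\nul}{\mathcal N}
\newcommand{\ran}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The exact error tolerance of conjugate gradients for alternating projections between affine subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
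\maketitle

\begin{abstract}
Alternating projections between two closed affine subspaces of a real Hilbert space converge in norm when the distance between the subspaces is attained, and tend to infinity in norm otherwise. Their conjugate-gradient acceleration obeys the same dichotomy when it is carried out exactly. We determine how much inexactness it can bear, without any closed-range assumption. Suppose that the $n$th residual is computed with relative error at most $\eps_n<1$, and that each step is within $10\%$ of the exact line-search step. Then the dichotomy holds for all pairs of subspaces and all such errors if and only if $\sum\eps_n^2<\infty$. Sufficiency extends to any initial direction and to any restarting or damping of the momentum. The line search matters: with the Hestenes--Stiefel step formula, the threshold is a total error $\sum\eps_n$ of $1/2$. For the undamped method with a standard start and $\eps_n\le1/100$, we also prove that the orders of convergence of exact conjugate gradients are retained when the residual and line-search tolerances are summable. All results hold for general linear least-squares problems with a bounded operator.
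\end{abstract}

\section{Introduction}

Let $U$ and $W$ be closed affine subspaces of a real Hilbert space $H$, and let $P_S$ be the orthogonal projection onto $S$. After a translation we may assume that $0\in U$. Starting from $u_0\in U$, the method of alternating projections is
\begin{equation}\label{AP}
u_{n+1}=P_UP_Wu_n,\qquad n\ge0.
\end{equation}
Let $M$ be the set of points of $U$ at which the distance to $W$ is minimal. Bauschke and Borwein \cite{BB94} proved that \eqref{AP} has the following property, the limit in (i) being $P_Mu_0$.

\begin{property}\label{prop}~
\begin{enumerate}
\item If $M\neq\emptyset$, then $u_n$ converges in norm to a point of $M$.
\item If $M=\emptyset$, then $\|u_n\|\to\infty$.
\end{enumerate}
\end{property}

Thao \cite{Thao} asked which faster methods share this property. Viewing \eqref{AP} as a gradient iteration for a least-squares functional, that paper obtains it for relaxed projections and for the conjugate-gradient (CG) method. It also observes that the vanishing of the residuals does not by itself give part (i). For CG, part (i) is therefore taken from the theory of ill-posed problems \cite{NP84,Hanke95,CM22}, which depends on the exact optimality of the iterates over Krylov subspaces.

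This leaves open whether the acceleration can be trusted when the projections are approximate, as they are whenever they come from an inner iteration. Iteration \eqref{AP} is nonexpansive and has no memory, so summable errors do not affect Property \ref{prop}. The CG iteration carries every past error in its search direction, and a single error destroys its Krylov optimality. The difficulty is greatest when the Friedrichs angle between the subspaces is zero, since the residual then gives no control of the distance to $M$.

The purpose of this article is to settle this question. Suppose that a point $v_n\in U$ is used in place of $P_UP_Wu_n$, with
\begin{equation}\label{AP-err}
\|v_n-P_UP_Wu_n\|\le\eps_n\|v_n-u_n\|,\qquad 0\le\eps_n<1,
\end{equation}
and that each step is within $10\%$ of the exact line-search step. Our main result is the following (Theorems \ref{theo:main} and \ref{theo:sharp}).
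\begin{quote}
\emph{The CG acceleration of \eqref{AP} has Property \ref{prop} for all pairs $(U,W)$, all starting points and all errors allowed by \eqref{AP-err} if and only if $\sum_n\eps_n^2<\infty$.}
\end{quote}
Thus the errors need not be summable, and the line search need not become more accurate as the iteration proceeds. On the other hand, errors of relative size $(n+2)^{-1/2}$ can send the iterates to infinity although the two subspaces intersect. The sufficiency proof uses neither orthogonal polynomials nor the spectral theorem. It rests on a single inequality, which applies equally to steepest descent, to CG, and to all restarted or damped methods between the two, from any initial direction. This gives, for these methods, the common proof of part (i) that is missing from the framework of \cite{Thao}.

Section \ref{sec:setting} describes the inexact iteration for a general least-squares problem and puts it in a normalized form. Section \ref{sec:principle} proves an abstract convergence principle. Section \ref{sec:LS} deduces the main theorem and shows that square summability is necessary. Section \ref{sec:HS} treats the step formula used in \cite{Thao}, which turns out to tolerate much less. Section \ref{sec:rates} gives rates of convergence, and Section \ref{sec:AP} returns to alternating projections.

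\section{From inexact projections to a normalized recurrence}\label{sec:setting}

\subsection{Least-squares representation}

Let $V$ be the direction subspace of $W$. As in \cite{Thao}, put
\begin{equation}\label{Qw}
Q:=P_{V^\perp}|_U:U\to V^\perp,\qquad w:=P_W0\in V^\perp.
\end{equation}
For $u\in U$ we then have $u-P_Wu=Qu-w$ and $Q^*(Qu-w)=u-P_UP_Wu$.

Until Section \ref{sec:AP}, $Q\neq0$ is any bounded linear operator between real Hilbert spaces $U$ and $\hat U$, with null space $\nul(Q)$ and range $\ran(Q)$, and $w$ is any element of $\hat U$. Let $\bar w$ be the projection of $w$ onto the closure of $\ran(Q)$, and define
\begin{align*}
r(u)&:=Q^*(Qu-w)=Q^*(Qu-\bar w),\\
E(u)&:=\|Qu-\bar w\|^2=\|Qu-w\|^2-\inf_{v\in U}\|Qv-w\|^2.
\end{align*}
We have $\inf E=0$, and the set of least-squares solutions is
\[
M:=\{u:E(u)=0\}=\{u:r(u)=0\}.
\]
It is either empty or a translate of $\nul(Q)$. Property \ref{prop} is understood with this set $M$. We will use the identity
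\begin{equation}\label{basic}
\ip{v-x}{r(u)}=\ip{Qv-\bar w}{Qu-\bar w}-\ip{Qx-\bar w}{Qu-\bar w},\qquad u,v,x\in U.
\end{equation}

\subsection{The inexact iteration}

Fix tolerances $\eps_n\in[0,1)$, and write $r_n:=r(u_n)$ and $E_n:=E(u_n)$. Starting from $u_0,p_{-1}\in U$, we consider the recurrence
\begin{subequations}\label{iter}
\begin{align}
&\hat r_n\in U,\qquad\|\hat r_n-r_n\|\le\eps_n\|\hat r_n\|,\label{iter-a}\\
&p_n=-\hat r_n+\lambda_n\beta_{n-1}p_{n-1},\qquad\lambda_n\in[0,1],\label{iter-b}\\
&u_{n+1}=u_n+\alpha_np_n,\qquad n\ge0,\label{iter-c}
\end{align}
\end{subequations}
where $\beta_{n-1}:=\|\hat r_n\|^2/\|\hat r_{n-1}\|^2$ for $n\ge1$ and $\beta_{-1}:=1$. A sequence that satisfies \eqref{iter} is called a \emph{run}. The errors and the coefficients $\lambda_n$ may depend on the run in any way. By \eqref{iter-a}, $\hat r_n=0$ exactly when $u_n\in M$. In that case the run terminates, and we continue $(u_n)$ as a constant sequence. Statements about the $n$th step refer to steps that are actually taken.

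The choice $\lambda_n\equiv1$ is the CG method in the form of Fletcher and Reeves \cite{FR64}, and $\lambda_n\equiv0$ is steepest descent. Values in $\{0,1\}$ give CG with arbitrary restarts. We speak of a \emph{standard start} when $p_{-1}=0$.

Two rules for $\alpha_n$ will be studied. The first is a line search with tolerances $\eta_n$:
\begin{equation}\label{LS}
|\ip{r_{n+1}}{p_n}|\le\eta_n|\ip{r_n}{p_n}|,\qquad0\le\eta_n\le\tfrac1{10}.
\end{equation}
When $Qp_n\ne0$, this says that $|\alpha_n-\alpha_n^*|\le\eta_n|\alpha_n^*|$, where $\alpha_n^*$ minimizes $E(u_n+\alpha p_n)$. It is the strong Wolfe curvature condition, and $1/10$ is the value customarily used with CG \cite{NW06}. The second rule is the formula of Hestenes and Stiefel \cite{HS52},
\begin{equation}\label{HS}
\alpha_n=\|\hat r_n\|^2/\|Qp_n\|^2.
\end{equation}
For a standard start with $\eps_n\equiv0$, formula \eqref{HS} gives the exact line-search step.

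\subsection{Normalized form}

Define
\[
q_n:=\frac{p_n}{\|\hat r_n\|^2},\qquad a_n:=\alpha_n\|\hat r_n\|^2,\qquad b_n:=\frac1{\|r_n\|^2},\qquad\zeta_n:=\frac{r_n}{\|r_n\|^2}-\frac{\hat r_n}{\|\hat r_n\|^2},
\]
with $q_{-1}:=p_{-1}/\|\hat r_0\|^2$, and put
\[
\sigma_n:=-\ip{r_n}{q_n},\qquad\tau_n:=\ip{r_{n+1}}{q_n}.
\]
In exact CG, $\sigma_n=1$ and $\tau_n=0$. Condition \eqref{LS} reads $|\tau_n|\le\eta_n|\sigma_n|$.

\begin{lemma}\label{lem:normal}
Recurrence \eqref{iter} is equivalent to
\begin{equation}\label{normal}
q_n=\lambda_nq_{n-1}-b_nr_n+\zeta_n,\qquad\|r_n\|\,\|\zeta_n\|\le\eps_n,\qquad u_{n+1}=u_n+a_nq_n.
\end{equation}
Every run satisfies
\begin{subequations}
\begin{align}
\sigma_n&=1-\lambda_n\tau_{n-1}-\ip{r_n}{\zeta_n},\label{id-sigma}\\
\sigma_n+\tau_n&=a_n\|Qq_n\|^2,\label{id-sum}\\
E_n-E_{n+1}&=a_n(\sigma_n-\tau_n).\label{id-E}
\end{align}
\end{subequations}
\end{lemma}

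\begin{proof}
Expanding the square shows that $\|\zeta_n\|=\|r_n-\hat r_n\|/(\|r_n\|\,\|\hat r_n\|)$. So \eqref{iter-a} is the bound on $\zeta_n$ in \eqref{normal}, and the other two relations are rescalings of \eqref{iter-b} and \eqref{iter-c}. Conversely, if $\|r_n\|\,\|\zeta_n\|\le\eps_n<1$, then $y:=b_nr_n-\zeta_n$ is nonzero, and $\zeta_n$ arises from $\hat r_n:=y/\|y\|^2$.

The inner product of the first relation of \eqref{normal} with $r_n$ gives \eqref{id-sigma}. Since $r_{n+1}=r_n+a_nQ^*Qq_n$, we have \eqref{id-sum}. Finally $E_{n+1}=E_n-2a_n\sigma_n+a_n^2\|Qq_n\|^2$, which together with \eqref{id-sum} gives \eqref{id-E}.
\end{proof}

\section{A look-ahead principle for strong convergence}\label{sec:principle}

\subsection{Regular runs}

\begin{definition}
Let $k>0$ and $N\ge0$. A run is \emph{$k$-regular from $N$} if, for all $j\ge N$,
\begin{equation}\label{regular}
\sigma_j+\tau_j\ge\tfrac34,\qquad\sigma_j-\tau_j\ge k,\qquad(1+\eps_j)^2-2\lambda_j\tau_{j-1}\le\tfrac74k.
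\end{equation}
\end{definition}

For such a run, \eqref{id-sum} and \eqref{id-E} give $Qq_j\ne0$ and
\begin{equation}\label{decrease}
E_j-E_{j+1}\ge ka_j,\qquad a_j\ge\frac3{4\|Qq_j\|^2},\qquad j\ge N.
\end{equation}
In particular $E_j$ is nonincreasing from $N$ on. This section is devoted to the following result.

\begin{theorem}\label{theo:principle}
If $\sum_n\eps_n^2<\infty$, then every run that is $k$-regular from $N$, for some $k>0$ and $N\ge0$, has Property \ref{prop}.
\end{theorem}

Throughout the section we consider such a run, and we put
\begin{equation}\label{Gamma}
\Gamma:=\exp\Big(\frac{16}k\sum_{j\ge0}\eps_j^2\Big).
\end{equation}

\subsection{Core inequality}

Once a residual has entered the search direction, it keeps moving the iterate during the later steps. The idea is to fix a horizon $m$ and to apply at step $j$ the whole displacement that the $j$th residual will cause up to that horizon. This produces an auxiliary sequence that takes plain gradient steps and has the same end point as the run.

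\begin{lemma}\label{lem:core}
Let $N\le n\le m$ and $0\le c_m\le E_m/k$. Define
\begin{equation}\label{weights}
c_j:=a_j+\lambda_{j+1}c_{j+1}\quad(n\le j<m),\qquad z_n:=u_n+\lambda_nc_nq_{n-1}.
\end{equation}
Then $0\le c_j\le E_j/k$ for $n\le j\le m$, and
\begin{equation}\label{repr}
u_m+c_mq_m=z_n-\sum_{j=n}^mc_j(b_jr_j-\zeta_j).
\end{equation}
Moreover, for every $x\in U$ such that $E(x)\le E_m/256$,
\begin{equation}\label{core}
\|u_m+c_mq_m-x\|^2+\frac1{16}\sum_{j=n}^mc_jb_jE_j\le\Gamma\,\|z_n-x\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $c_j$ follow by backward induction, because $0<a_j\le(E_j-E_{j+1})/k$ and $0\le\lambda_{j+1}\le1$. Put $z_j:=u_j+\lambda_jc_jq_{j-1}$ for $n\le j\le m$, and $z_{m+1}:=u_m+c_mq_m$. By \eqref{weights} and \eqref{normal},
\[
z_{j+1}=u_j+c_jq_j=z_j-c_j(b_jr_j-\zeta_j),\qquad n\le j\le m.
\]
Summing gives \eqref{repr}.

We now expand $\|z_{j+1}-x\|^2$. From \eqref{basic} and $E(x)\le E_j/256$,
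\[
\ip{z_j-x}{r_j}=\ip{u_j-x}{r_j}+\lambda_jc_j\tau_{j-1}\ge\tfrac{15}{16}E_j+\lambda_jc_j\tau_{j-1}.
\]
Since $\|\zeta_j\|\le\eps_j\sqrt{b_j}$, we have $\|b_jr_j-\zeta_j\|^2\le(1+\eps_j)^2b_j$, and by Young's inequality
\[
2c_j\ip{z_j-x}{\zeta_j}\le\frac k{16}c_j^2b_j+\frac{16}k\eps_j^2\|z_j-x\|^2.
\]
Combining these three estimates,
\begin{align*}
\|z_{j+1}-x\|^2\le{}&\Big(1+\frac{16}k\eps_j^2\Big)\|z_j-x\|^2-\frac{15}8c_jb_jE_j\\
&+c_j^2b_j\Big((1+\eps_j)^2-2\lambda_j\tau_{j-1}+\frac k{16}\Big).
\end{align*}
By \eqref{regular} and $kc_j\le E_j$, the last term is at most $\frac{29}{16}c_jb_jE_j$. Hence
\[
\|z_{j+1}-x\|^2\le\Big(1+\frac{16}k\eps_j^2\Big)\|z_j-x\|^2-\frac1{16}c_jb_jE_j.
\]
It follows that $\|z_j-x\|^2+\frac1{16}\sum_{i=n}^{j-1}c_ib_iE_i$ grows by a factor of at most $1+16\eps_j^2/k$ from $j$ to $j+1$. This proves \eqref{core}.
\end{proof}

The errors enter \eqref{core} only through their squares. Their first-order effect has been absorbed by the decrease $c_jb_jE_j$.

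\subsection{Convergence of the objective}

For $x\in U$, put $D(x):=\|u_N-x\|+E_N\|q_{N-1}\|/k$. When $n=N$ in Lemma \ref{lem:core}, we have $\|z_N-x\|\le D(x)$ whatever $m$ and $c_m$ are.

\begin{proposition}\label{prop:values}
If $m\ge N$ and $E(x)\le E_m/256$, then
\begin{equation}\label{onestep}
\|u_m-x\|\le\sqrt\Gamma\,D(x)\qquad\text{and}\qquad E_m-E_{m+1}\ge\frac{3E_m^2}{16k\,\Gamma\,\|Q\|^2D(x)^2}.
\end{equation}
Consequently $E_n\to0$.
\end{proposition}

\begin{proof}
Apply \eqref{core} with $n=N$, once with $c_m=0$ and once with $c_m=E_m/k$. Both $u_m$ and $u_m+E_mq_m/k$ lie within $\sqrt\Gamma D(x)$ of $x$. Therefore $E_m\|q_m\|\le2k\sqrt\Gamma D(x)$, and \eqref{decrease} gives \eqref{onestep}.

Suppose that $E_n$ decreases to a limit $E_\infty>0$. Since $\inf E=0$, there is an $x$ with $E(x)\le E_\infty/256$. Then \eqref{onestep} bounds $E_m-E_{m+1}$ below by a positive constant for all $m\ge N$, which is impossible.
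\end{proof}

The function $E$ is convex and continuous, hence weakly lower semicontinuous. So every weak cluster point of $(u_n)$ belongs to $M$. If $M=\emptyset$, then $(u_n)$ has no bounded subsequence. This proves Property \ref{prop}(ii).

\subsection{Convergence of the iterates}

Assume now that $M\ne\emptyset$. A run that terminates has Property \ref{prop}(i), so we assume that ours does not. Fix $x\in M$. By \eqref{onestep}, $(u_n)$ is bounded.

Let $c_{j,m}$ be the weights \eqref{weights} obtained with $c_m=a_m$, a choice that \eqref{decrease} allows. Explicitly,
\[
c_{j,m}=\sum_{i=j}^ma_i\,\lambda_{j+1}\cdots\lambda_i.
\]
As $m\to\infty$, $c_{j,m}$ increases to a limit $c_{j,\infty}\le E_j/k$. Identity \eqref{repr} becomes
\begin{equation}\label{repr2}
u_{m+1}=u_n+\lambda_nc_{n,m}q_{n-1}-\sum_{j=n}^mc_{j,m}b_jr_j+\sum_{j=n}^mc_{j,m}\zeta_j,\qquad N\le n\le m.
\end{equation}
Write $\|\eps\|_2:=(\sum_j\eps_j^2)^{1/2}$. From \eqref{core}, the Cauchy--Schwarz inequality and $c_{j,m}^2\le c_{j,m}E_j/k$, we obtain
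\begin{equation}\label{sums}
\sum_{j=N}^mc_{j,m}b_jE_j\le16\,\Gamma D(x)^2,\qquad
\sum_{j=N}^mc_{j,m}\|\zeta_j\|\le4\sqrt{\Gamma/k}\;\|\eps\|_2\,D(x).
\end{equation}
By monotone convergence, the series $\sum_jc_{j,\infty}b_jE_j$ and $\sum_jc_{j,\infty}\|\zeta_j\|$ are finite.

\subsubsection{Weak convergence}

Apply $P_{\nul(Q)}$ to \eqref{repr2} with $n=N$. The terms in $r_j$ disappear, because $r_j\in\ran(Q^*)$. The remaining terms converge in norm as $m\to\infty$, by dominated convergence. Thus $P_{\nul(Q)}u_m$ converges. All weak cluster points of $(u_n)$ lie in $M$, and a point of $M$ is determined by its component in $\nul(Q)$. Hence $u_n$ converges weakly to a point $u_\infty\in M$.

\subsubsection{Strong convergence}

Put $e_m:=u_m-u_\infty$. For $N\le j\le m$, identity \eqref{basic} gives
\[
|\ip{e_{m+1}}{r_j}|\le\sqrt{E_{m+1}E_j}\le E_j.
\]
Subtract $u_\infty$ from \eqref{repr2} and take the inner product with $e_{m+1}$:
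\[
\|e_{m+1}\|^2\le\ip{e_{m+1}}{e_n+\lambda_nc_{n,m}q_{n-1}}+\sum_{j\ge n}c_{j,\infty}b_jE_j+\sup_i\|e_i\|\sum_{j\ge n}c_{j,\infty}\|\zeta_j\|.
\]
For fixed $n$, the inner product tends to $0$ as $m\to\infty$, since $e_{m+1}$ tends weakly to $0$ and $c_{n,m}$ is bounded. The other two terms are tails of convergent series. Letting $m\to\infty$ and then $n\to\infty$ gives $\|e_m\|\to0$. This completes the proof of Theorem \ref{theo:principle}.

\subsection{Prior work}

For exact CG and $c_j=E_j$, the point $z_j$ minimizes the distance to the solution over the current affine Krylov subspace. This point already appears in \cite{HS52}, and Karimi and Vavasis \cite{KV17} use it in a potential that links CG to Nesterov's accelerated method \cite{Nesterov83}. The passage from $z_j$ to $z_{j+1}$ is a gradient step of the kind introduced by Polyak \cite{Polyak69}. Inequalities with summable perturbations of a squared distance are the basis of quasi-Fej\'er analysis \cite{Combettes01}. Our last step, which bounds $\ip{e_{m+1}}{r_j}$ by values of the objective, follows the proof of Hanke, Neubauer and Scherzer \cite{HNS95} for Landweber's method. What we add is the backward choice of the weights \eqref{weights}. It makes the auxiliary sequence end at the actual iterate, with no orthogonality assumed between residuals and no conjugacy between directions.

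\section{Conjugate gradients with a line search}\label{sec:LS}

\subsection{Strong convergence}

When $M\ne\emptyset$, we write $d_0:=\dist(u_0,M)$. From now on, $\Gamma_0$ denotes the constant \eqref{Gamma} for $k=3/4$:
\[
\Gamma_0:=\exp\big(\tfrac{64}3\|\eps\|_2^2\big).
\]

\begin{theorem}\label{theo:main}
Let $\sum_n\eps_n^2<\infty$. Consider any run of \eqref{iter} with the line search \eqref{LS}, with arbitrary $u_0,p_{-1}\in U$ and arbitrary $\lambda_n\in[0,1]$.
\begin{enumerate}
\item The run has Property \ref{prop}.
\item If $M\ne\emptyset$, and if $p_{-1}$ and all the errors $\hat r_n-r_n$ are orthogonal to $\nul(Q)$, then the limit $u_\infty$ is $P_Mu_0$.
\item If $M\neq\emptyset$, $p_{-1}=0$ and $\eps_n\le1/100$ for all $n$, then
\begin{equation}\label{quant}
\|u_\infty-P_Mu_0\|\le5\sqrt{\Gamma_0}\,\|\eps\|_2\,d_0
\qquad\text{and}\qquad
E_n\le\frac{4\,\Gamma_0\|Q\|^2d_0^2}n,\quad n\ge1.
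\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\eps_j\le1/100$ and $|\tau_{j-1}|\le1/8$. Then \eqref{id-sigma} gives $|\sigma_j-1|\le0.135$, and \eqref{LS} gives
\begin{equation}\label{numbers}
|\tau_j|\le\tfrac54\eta_j\le\tfrac18,\qquad\tfrac34\le\sigma_j\pm\tau_j\le\tfrac54.
\end{equation}
Also $(1+\eps_j)^2-2\lambda_j\tau_{j-1}\le1.2701<\frac74\cdot\frac34$. So \eqref{regular} holds at the index $j$ with $k=3/4$.

(i) We may assume that the run does not terminate. By \eqref{id-sigma} and \eqref{LS},
\[
|\tau_j|\le\tfrac1{10}(1+\eps_j+|\tau_{j-1}|).
\]
As $\eps_j\to0$, it follows that $\limsup|\tau_j|\le1/9$. The run is therefore $\frac34$-regular from some $N$, and Theorem \ref{theo:principle} applies.

(ii) All the directions $p_n$ are orthogonal to $\nul(Q)$, and hence so is $u_\infty-u_0$. Since $u_\infty\in M$, this means that $u_\infty=P_Mu_0$.

(iii) Here $\tau_{-1}=0$. By induction, \eqref{numbers} holds for all $j$ and the run is $\frac34$-regular from $0$. For $x=P_Mu_0$ we have $D(x)=d_0$. Relations \eqref{repr2} and \eqref{sums} hold at every step taken, and they give
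\[
\|P_{\nul(Q)}(u_{m+1}-u_0)\|\le5\sqrt{\Gamma_0}\,\|\eps\|_2\,d_0.
\]
The first estimate follows because $u_\infty-P_Mu_0=P_{\nul(Q)}(u_\infty-u_0)$. As long as $E_{m+1}>0$, inequality \eqref{onestep} gives
\[
\frac1{E_{m+1}}-\frac1{E_m}\ge\frac{E_m-E_{m+1}}{E_m^2}\ge\frac1{4\,\Gamma_0\|Q\|^2d_0^2}.
\]
Summing over $m<n$ gives the second estimate.
\end{proof}

The hypothesis of (ii) holds automatically when $Q$ is injective. Some hypothesis of this kind is unavoidable, since a displacement along $\nul(Q)$ leaves no trace in the residuals.

\subsection{Necessity of square summability}

\begin{theorem}\label{theo:sharp}
Let $\sum_n\eps_n^2=\infty$, and take $\lambda_n\equiv1$, $p_{-1}=0$ and $w=0$, so that $M=\nul(Q)\ne\emptyset$.
\begin{enumerate}
\item There are a compact operator $Q$, with $\|Q\|\le1$ and $\dim\nul(Q)=1$, and a run of \eqref{iter} with exact line searches such that $\|u_n\|\to\infty$.
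\item If $\eps_n>0$ and $\eta_n>0$ for all $n$, there are a compact injective operator $Q$, with $\|Q\|\le1$, and a run of \eqref{iter} and \eqref{LS} that is unbounded.
\end{enumerate}
\end{theorem}

Part (ii) shows that the failure does not depend on the presence of a null space.

\subsubsection{An exact run with prescribed sensitivity}

In exact CG, an error of relative size $\eps_j$ in a null direction eventually moves the iterate by $\eps_jE_j/\|r_j\|$. We first show that $(E_j/\|r_j\|)$ can be any positive square-summable sequence.

Since $(\eps_n)\notin\ell^2$, there are numbers $\xi_n>0$ with $\sum\xi_n^2<\infty$ and $\sum\eps_n\xi_n=\infty$. Choose $F_n>0$ recursively, so small that
\[
F_{n+1}\le\frac{F_n}2,\qquad F_n\le\frac{\xi_n^2}{16(n+1)}.
\]
Put $a_n:=F_n-F_{n+1}$ and $\rho_n:=F_n/\xi_n$. Then $\rho_n\to0$, and
\begin{equation}\label{push}
a_n\,\eps_n/\rho_n\ge\eps_n\xi_n/2.
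\end{equation}
In case (ii) we also require, by taking $F_{n+1}$ smaller, that
\begin{equation}\label{fast}
\eps_n/\rho_n\le\eps_{n+1}/(4\rho_{n+1}).
\end{equation}

Let $(f_n)_{n\ge0}$ be the canonical basis of $\ell^2$, and define $Q_0$ on $\ell^2$ by
\[
\ip{Q_0v}{f_n}:=\frac{\rho_n\ip v{f_n}-\rho_{n+1}\ip v{f_{n+1}}}{\sqrt{a_n}}.
\]
Since $a_n\ge F_n/2$ and $a_n\ge F_{n+1}$, the two coefficients satisfy
\[
\frac{\rho_n}{\sqrt{a_n}}\le\frac{\sqrt2}{4\sqrt{n+1}},\qquad\frac{\rho_{n+1}}{\sqrt{a_n}}\le\frac1{4\sqrt{n+2}}.
\]
So $Q_0$ is compact and $\|Q_0\|<1$. If $Q_0v=0$, then $\rho_n\ip v{f_n}$ is constant and tends to $0$, so $v=0$. Thus $Q_0$ is injective. Define
\[
\bar u_0:=\sum_{j\ge0}\xi_jf_j,\qquad\bar q_n:=-\sum_{j\le n}f_j/\rho_j,\qquad\bar u_{n+1}:=\bar u_n+a_n\bar q_n.
\]
Then $Q_0\bar u_0=\sum_j\sqrt{a_j}f_j$ and $Q_0\bar q_n=-f_n/\sqrt{a_n}$, so that $Q_0\bar u_n=\sum_{j\ge n}\sqrt{a_j}f_j$. Since $\sqrt{a_j}\,Q_0^*f_j=\rho_jf_j-\rho_{j+1}f_{j+1}$, the residual is
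\[
\bar r_n:=Q_0^*Q_0\bar u_n=\rho_nf_n.
\]
Hence $\bar q_n=\bar q_{n-1}-\bar r_n/\|\bar r_n\|^2$, $\ip{\bar r_n}{\bar q_n}=-1$ and $\ip{\bar r_{n+1}}{\bar q_n}=0$. This is an exact CG run in the form \eqref{normal}.

\subsubsection{Proof of (i)}

On $U:=\ell^2\oplus\RR$, let $Q(v,y):=Q_0v$. Define
\[
h_n:=\sum_{j\le n}\eps_j/\rho_j,\qquad y_0:=0,\qquad y_{n+1}:=y_n+a_nh_n,
\]
and put $u_n:=(\bar u_n,y_n)$ and $q_n:=(\bar q_n,h_n)$. Then $r_n=(\bar r_n,0)$. So \eqref{normal} holds with $\zeta_n=(0,\eps_n/\rho_n)$, and $\tau_n=0$. By Lemma \ref{lem:normal}, this is a run with exact line searches. By \eqref{push}, $y_{n+1}-y_n\ge\eps_n\xi_n/2$, and therefore $y_n\to\infty$.

\subsubsection{Proof of (ii)}

We split the indices into consecutive finite blocks $B_0,B_1,\dots$. For $n\in B_i$ we choose a multiple $h_n$ of $f_i$ with $\|h_n\|\le\eps_n/(2\rho_n)$, and we set $y_0:=0$ and $y_{n+1}:=y_n+a_nh_n$. By \eqref{push} and the divergence of $\sum\eps_n\xi_n$, this can be done so that, during the block $B_i$, the vector $y_n$ starts from $0$, reaches a norm of at least $i+1$, and returns to $0$. With $h_{-1}:=0$, condition \eqref{fast} gives
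\[
\|h_n-h_{n-1}\|\le\tfrac58\,\eps_n/\rho_n.
\]

On $U:=\ell^2\oplus\ell^2$, let $Q:=Q_0\oplus\operatorname{diag}(\nu_i)$, where the $\nu_i$ remain to be chosen. Put $u_n:=(\bar u_n,y_n)$, $q_n:=(\bar q_n,h_n)$ and $\zeta_n:=q_n-q_{n-1}+r_n/\|r_n\|^2$. For $n\in B_i$ we have
\[
r_n=(\bar r_n,\nu_i^2y_n),\qquad r_{n+1}=(\bar r_{n+1},\nu_i^2y_{n+1}).
\]
So $\|r_n\|\,\|\zeta_n\|$, $\sigma_n$ and $\tau_n$ depend only on $\nu_i$, and they do so continuously. At $\nu_i=0$ they satisfy $\|r_n\|\,\|\zeta_n\|\le\frac58\eps_n$, $\sigma_n=1$ and $\tau_n=0$. As $B_i$ is finite, there is $\nu_i\in(0,2^{-i}]$ such that $\|r_n\|\,\|\zeta_n\|\le\eps_n$ and $|\tau_n|\le\eta_n|\sigma_n|$ for all $n\in B_i$. The operator $Q$ is then compact and injective, and $(u_n)$ is an unbounded run. This proves Theorem \ref{theo:sharp}.

\subsection{Prior work}

Two exact cases of Theorem \ref{theo:main}(i) are known. For exact CG, strong convergence without a closed range was proved under an additional condition on the data by Kammerer and Nashed \cite{KN72}, and in general by Nemirovskii and Polyak \cite{NP84}; see also \cite{Hanke95,CM22}. For exact steepest descent, strong convergence whenever $M\neq\emptyset$ is left as a conjecture in \cite{Thao}, but it is contained in the work of McCormick and Rodrigue \cite{MR75}.

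For nonlinear objectives, Al-Baali \cite{AlBaali85} analyzed the Fletcher--Reeves method under the strong Wolfe conditions. Gilbert and Nocedal \cite{GN92} extended his result to all coefficients bounded in absolute value by that of Fletcher and Reeves. These theorems allow line-search tolerances below $1/2$, but their conclusion is $\liminf\|r_n\|=0$ and not the convergence of the iterates. We do not claim that the constant $1/10$ in \eqref{LS} is optimal.

Errors in CG have been studied through backward stability \cite{Greenbaum89,Chen26} and through inexact products or preconditioners \cite{GY99,SS03,GSTT21}. Those analyses concern matrices, and their convergence bounds involve the smallest eigenvalue or a fixed number of steps. We know of no earlier theorem on the norm convergence of unrestarted CG with inexact residuals when the range is not closed.

\section{The Hestenes--Stiefel step}\label{sec:HS}

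The CG variant of alternating projections in \cite{Thao} recomputes the residual at each iterate and uses the step \eqref{HS}. A line search damps the deviation of $\sigma_n$ from $1$, whereas \eqref{HS} lets it accumulate. The error tolerance changes accordingly.

\begin{theorem}\label{theo:HS}
Consider \eqref{iter} with $\lambda_n\equiv1$, $p_{-1}=0$ and the step \eqref{HS}.
\begin{enumerate}
\item If $\sum_n\eps_n<1/2$, then every run is well defined and has Property \ref{prop}. If $M\neq\emptyset$ and the errors are orthogonal to $\nul(Q)$, the limit is $P_Mu_0$.
\item If $\sum_n\eps_n>1/2$ and $\eps_0>0$, then for $U=\hat U=\RR$, $Q=1$ and $w=0$ there is a run such that $|u_n|\to\infty$ geometrically.
\end{enumerate}
\end{theorem}

\begin{proof}
The step \eqref{HS} means that $a_n=1/\|Qq_n\|^2$. By \eqref{id-sum}, $\tau_n=1-\sigma_n$, and so \eqref{id-sigma} gives
\begin{equation}\label{accum}
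\sigma_n=1-\sum_{j\le n}\ip{r_j}{\zeta_j},\qquad|\ip{r_j}{\zeta_j}|\le\eps_j.
\end{equation}

(i) By induction $\sigma_n>1/2$. Since $\sigma_n=-\ip{Qu_n-w}{Qq_n}$, we have $Qq_n\ne0$, and the step is defined. If the run does not terminate, then $\sigma_n$ converges to some $\sigma>1/2$. We have $\sigma_j+\tau_j=1$, and both $\sigma_j-\tau_j$ and $(1+\eps_j)^2-2\tau_{j-1}$ tend to $2\sigma-1$. So the run is $k$-regular from some $N$ with $k=\frac34(2\sigma-1)$, and Theorem \ref{theo:principle} applies. The limit is identified as in Theorem \ref{theo:main}(ii).

(ii) Choose $\delta_j\in[0,\eps_j]$ with $\delta_0>0$ and $1/2<\sum_j\delta_j<1$. Take $u_0=1$ and $\zeta_j:=\delta_j/u_j$. By \eqref{accum}, $\sigma_n$ lies in $(0,1)$ and tends to a limit in $(0,1/2)$. Since $q_n=-\sigma_n/u_n$, we have
\[
u_{n+1}=u_n+1/q_n=(1-1/\sigma_n)\,u_n.
\]
The factor is never zero, and its absolute value tends to a limit larger than $1$.
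\end{proof}

We do not treat the borderline case $\sum_n\eps_n=1/2$.

\section{Rates of convergence}\label{sec:rates}

By \eqref{quant}, square-summable errors leave CG with the bound $E_n=O(1/n)$, which is the order of plain alternating projections. We now show that smaller errors preserve the acceleration. Let
\[
\Lambda_n:=1+\sum_{j\le n}(\eps_j+\eta_j),\qquad\gamma:=\inf\big\{\|Qu\|:u\in\nul(Q)^\perp,\ \|u\|=1\big\}.
\]
Recall that $\gamma>0$ if and only if $\ran(Q)$ is closed, in which case $M\neq\emptyset$.

\begin{theorem}\label{theo:rates}
Let $M\ne\emptyset$, $\sum_n\eps_n^2<\infty$ and $\eps_n\le1/100$ for all $n$. Consider a run of \eqref{iter} and \eqref{LS} with $\lambda_n\equiv1$ and $p_{-1}=0$.
\begin{enumerate}
\item For all $n\ge1$,
\[
E_n\le900\,\Gamma_0\|Q\|^2d_0^2\,\Big(\sum_{j<n}\frac1{\Lambda_j}\Big)^{-2}.
\]
In particular, $E_n=O(n^{-2})$ if $\sum_n(\eps_n+\eta_n)<\infty$, and $E_n=O(n^{-2s})$ if $\eps_n+\eta_n=O(n^{-s})$ with $1/2<s<1$.
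\item If $\gamma>0$ and $\Lambda:=\sup_n\Lambda_n<\infty$, then
\[
\|u_n-u_\infty\|\le16\,\Lambda\kappa\,2^{-\lfloor n/l\rfloor}d_0,\qquad n\ge0,
\]
where $\kappa:=\|Q\|/\gamma$ and $l:=\lceil540\sqrt{\Gamma_0}\,\Lambda^2\kappa\rceil$.
\end{enumerate}
\end{theorem}

With summable tolerances, these are the orders of exact CG: $n^{-2}$ in general, and $O(\kappa)$ steps per digit when the range is closed. The numerical constants have not been optimized, and we do not claim that the intermediate exponents $2s$ are sharp. Until the end of Section \ref{subsec:lin} we work under the hypotheses of the theorem, so that \eqref{numbers} holds for all $j$.

\subsection{A nearly conserved quantity}

\begin{lemma}\label{lem:inv}
For all $n$ we have $\|r_n\|\,\|Qq_n\|\le5\Lambda_n\|Q\|$. If $\gamma>0$, we also have $\gamma\sqrt{E_n}\,\|q_n\|\le6\Lambda_n$.
\end{lemma}

\begin{proof}
Fix $t>0$, and put $A:=Q^*Q$ and $G:=(A+tI)^{-1}$, so that $AG+tG=I$. For $r,q\in U$, define
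\[
R:=\ip r{Gr},\qquad T:=\ip q{AGq},\qquad Y:=\ip r{AGq},\qquad\cD_\pm(r,q):=\big((Y\pm\tfrac12)^2+tRT\big)^{1/2}.
\]

\emph{Exact steps.} Replacing $q$ by $q-br$, with $b=1/\|r\|^2$, changes $Y$ into $Y-1+btR$ and $T$ into $T-2b(Y-\frac12)-b^2tR$. Replacing $r$ by $r+aAq$, with $a=1/\|Qq\|^2$, changes $Y$ into $Y+1-atT$ and $R$ into $R+2a(Y+\frac12)-a^2tT$. Substitution gives
\begin{equation}\label{conserved}
\cD_+\Big(r,\,q-\frac r{\|r\|^2}\Big)=\cD_-(r,q),\qquad\cD_-\Big(r+\frac{Aq}{\|Qq\|^2},\,q\Big)=\cD_+(r,q).
\end{equation}

\emph{Errors.} For fixed $r$, the quantity $\cD_\pm$ is the norm of $\big(Y\pm\frac12,\sqrt{tR}\,(AG)^{1/2}q\big)\in\RR\oplus U$, which is an affine function of $q$. Adding $\zeta$ to $q$ therefore changes $\cD_\pm$ by at most
\[
\big(\ip r{AG\zeta}^2+tR\ip\zeta{AG\zeta}\big)^{1/2}\le\big(\ip r{AGr}+tR\big)^{1/2}\ip\zeta{AG\zeta}^{1/2}\le\|r\|\,\|\zeta\|.
\]
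For fixed $q$, it is the norm of $\big(Y\pm\frac12,\sqrt{tT}\,G^{1/2}r\big)$. Put $S:=\ip{Aq}{GAq}$, so that $S+tT=\|Qq\|^2$. Adding $\delta Aq$ to $r$ changes $\cD_\pm$ by at most $|\delta|(S^2+tTS)^{1/2}\le|\delta|\,\|Qq\|^2$.

\emph{Accumulation.} Along the run, $r_{j+1}=r_j+a_jAq_j$ and $a_j\|Qq_j\|^2=\sigma_j+\tau_j$. So \eqref{conserved} and the two error bounds give
\[
\cD_+(r_j,q_j)\le\cD_-(r_j,q_{j-1})+\eps_j,\qquad\cD_-(r_{j+1},q_j)\le\cD_+(r_j,q_j)+|\sigma_j+\tau_j-1|.
\]
By \eqref{id-sigma}, $|\sigma_j+\tau_j-1|\le|\tau_j|+|\tau_{j-1}|+\eps_j$. Since $\cD_-(r_0,0)=\frac12$ and $|\tau_j|\le\frac54\eta_j$, we obtain $\cD_+(r_n,q_n)\le\frac52\Lambda_n$. Hence
\begin{equation}\label{tRT}
t\,\ip{r_n}{Gr_n}\,\ip{q_n}{AGq_n}\le\tfrac{25}4\Lambda_n^2\qquad\text{for every }t>0.
\end{equation}

For $t=\|Q\|^2$ we have $G\ge I/(2t)$ and $AG\ge A/(2t)$, which gives the first claim.

For $t=\gamma^2>0$ we have $AG\ge P/2$ and $A^2G\ge A/2$, where $P$ is the projection onto $\nul(Q)^\perp$. Since $r_n=A(u_n-x)$ for $x\in M$, it follows that $\ip{r_n}{Gr_n}\ge E_n/2$. So \eqref{tRT} gives $\gamma\sqrt{E_n}\,\|Pq_n\|\le5\Lambda_n$. Finally, $(I-P)q_n=\sum_{j\le n}(I-P)\zeta_j$, and $\|r_j\|\ge\gamma\sqrt{E_j}\ge\gamma\sqrt{E_n}$ for $j\le n$. Therefore $\gamma\sqrt{E_n}\,\|(I-P)q_n\|\le\sum_{j\le n}\eps_j\le\Lambda_n$.
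\end{proof}

\subsection{Sublinear convergence}

Let $0\le n\le m$ with $E_{m+1}>0$, and let $x\in M$. Apply Lemma \ref{lem:core} with $k=3/4$ and $c_m=\frac43E_m$. By \eqref{id-E} and \eqref{numbers}, $a_j\ge\frac45(E_j-E_{j+1})$. As $\lambda_j\equiv1$, it follows that $c_j\ge\frac45E_j$, and \eqref{core} gives
\[
\sum_{j=n}^mb_jE_j^2\le20\,\Gamma_0\|z_n-x\|^2.
\]
By \eqref{decrease} and Lemma \ref{lem:inv},
\[
E_j-E_{j+1}\ge\frac9{16\|Qq_j\|^2}\ge\frac9{400\,\|Q\|^2\Lambda_j^2\,b_j}.
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{window}
\Big(\sum_{j=n}^m\frac1{\Lambda_j}\Big)^2\le\sum_{j=n}^m\frac{E_j^2}{\Lambda_j^2(E_j-E_{j+1})}\;\sum_{j=n}^m\frac{E_j-E_{j+1}}{E_j^2}\le\frac{900\,\Gamma_0\|Q\|^2\|z_n-x\|^2}{E_{m+1}}.
\end{equation}
For $n=0$ we have $z_0=u_0$. Taking $x=P_Mu_0$ proves the bound in Theorem \ref{theo:rates}(i). The two special cases follow from $\Lambda_j=O(1)$ and $\Lambda_j=O(j^{1-s})$ respectively.

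\subsection{Linear convergence}\label{subsec:lin}

Assume that $\gamma>0$ and $\Lambda<\infty$, and take $x=P_Mu_n$ in \eqref{window}. By Lemma \ref{lem:inv} and the monotonicity of $(E_j)$,
\[
\|z_n-x\|\le\frac{\sqrt{E_n}}\gamma+\frac43E_n\|q_{n-1}\|\le\frac{9\Lambda\sqrt{E_n}}\gamma.
\]
With $m=n+l-1$, inequality \eqref{window} becomes
\[
\sqrt{E_{n+l}}\le\frac{270\sqrt{\Gamma_0}\,\Lambda^2\kappa}l\,\sqrt{E_n}\le\frac12\sqrt{E_n}.
\]
Hence $\sqrt{E_n}\le2^{-\lfloor n/l\rfloor}\|Q\|d_0$. Moreover, by \eqref{decrease} and Lemma \ref{lem:inv},
\[
\|u_{j+1}-u_j\|=a_j\|q_j\|\le\frac{8\Lambda(E_j-E_{j+1})}{\gamma\sqrt{E_j}}\le\frac{16\Lambda}\gamma\big(\sqrt{E_j}-\sqrt{E_{j+1}}\big).
\]
Summing over $j\ge n$ proves Theorem \ref{theo:rates}(ii).

\subsection{Loss of linear convergence}

The summability of $(\eps_n)$ cannot be weakened in Theorem \ref{theo:rates}(ii), even when $\kappa=1$.

\begin{proposition}\label{prop:plane}
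Let $\eps_0>0$, $U=\hat U=\RR^2$, $Q=I$ and $w=0$. There is a run with $\lambda_n\equiv1$, $p_{-1}=0$ and exact line searches such that $u_n\neq0$ and
\[
\frac{\|u_{n+1}\|}{\|u_n\|}=\frac{T_n}{\sqrt{1+T_n^2}},\qquad T_n:=\sum_{j\le n}\eps_j.
\]
If $\sum_n\eps_n=\infty$, this run does not converge linearly to $M=\{0\}$.
\end{proposition}

\begin{proof}
Here $r_n=u_n$, and the exact line search gives $q_{n-1}\perp u_n$. Start from any $u_0\ne0$, with $\zeta_0\perp u_0$ of length $\eps_0/\|u_0\|$. For $n\ge1$, take $\zeta_n$ of length $\eps_n/\|u_n\|$ in the direction of $q_{n-1}$. Then $q_n=-u_n/\|u_n\|^2+h_n$, where $h_n:=q_{n-1}+\zeta_n$ is orthogonal to $u_n$.

Suppose that $\|u_n\|\,\|h_n\|=T_n$, which is true for $n=0$. Then $\|q_n\|^2=(1+T_n^2)/\|u_n\|^2$, and
\[
\|u_{n+1}\|^2=\|u_n\|^2-\frac1{\|q_n\|^2}=\frac{T_n^2}{1+T_n^2}\,\|u_n\|^2.
\]
Hence $\|u_{n+1}\|\,\|q_n\|=T_n$, and $\|u_{n+1}\|\,\|h_{n+1}\|=T_n+\eps_{n+1}=T_{n+1}$. This completes the induction. If $T_n\to\infty$, the ratio tends to $1$.
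\end{proof}

\subsection{Prior work}

Crowder and Wolfe \cite{CW72} showed that CG may converge only linearly after a wrong initial direction. Powell \cite{Powell77} observed that, on a quadratic in two variables, the Fletcher--Reeves method preserves the angle between its direction and the gradient. Proposition \ref{prop:plane} adds errors to that example. The form of $\cD_\pm^2$ is borrowed from the generating functions of the first integrals of ellipsoidal billiards and discrete Neumann systems \cite{MV91,Ragnisco92}.

\section{Application to alternating projections}\label{sec:AP}

Let $(Q,w)$ be given by \eqref{Qw}. The case $Q=0$, in which $M=U$, is excluded. Then $\nul(Q)=U\cap V$ and
\[
E(u)=\dist(u,W)^2-\dist(U,W)^2.
\]
It is shown in \cite{Thao} that $\gamma=\sin\theta_{\mathrm f}$ and $\|Q\|=\sin\theta_p$, where $\theta_{\mathrm f}$ and $\theta_p$ are the Friedrichs angle and the largest principal angle between $U$ and $V$. With $v_n\in U$ satisfying \eqref{AP-err} and $\hat r_n=u_n-v_n$, the CG acceleration of \eqref{AP} is
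\begin{equation}\label{CGAP}
p_n=v_n-u_n+\frac{\|v_n-u_n\|^2}{\|v_{n-1}-u_{n-1}\|^2}\,p_{n-1},\qquad u_{n+1}=u_n+\alpha_np_n,
\end{equation}
with $p_0=v_0-u_0$. The step $\alpha_n$ is subject to \eqref{LS}. When $P_{V^\perp}p_n\neq0$, this means that it has relative error at most $\eta_n\le1/10$ with respect to
\[
\alpha_n^*=\frac{\ip{P_Wu_n-u_n}{P_{V^\perp}p_n}}{\|P_{V^\perp}p_n\|^2}.
\]

\begin{corollary}\label{cor:AP}
Let $\eps_n\in[0,1)$ and $\eta_n\in[0,1/10]$ be given.
\begin{enumerate}
\item Iteration \eqref{CGAP} has Property \ref{prop} for all pairs $(U,W)$, all $u_0\in U$ and all admissible choices of $v_n$ and $\alpha_n$ if and only if $\sum_n\eps_n^2<\infty$.
\item If $\sum_n\eps_n^2<\infty$, $M\ne\emptyset$ and the errors $v_n-P_UP_Wu_n$ are orthogonal to $U\cap V$, then the limit is $P_Mu_0$.
\item If $M\neq\emptyset$, $\sum_n(\eps_n+\eta_n)<\infty$ and $\eps_n\le1/100$ for all $n$, then
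\[
\dist(u_n,W)^2-\dist(U,W)^2=O(n^{-2}).
\]
If moreover $\theta_{\mathrm f}>0$, then $u_n$ converges linearly, with the bound of Theorem \ref{theo:rates}(ii) for $\kappa=\sin\theta_p/\sin\theta_{\mathrm f}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Everything except the necessity in (i) is contained in Theorems \ref{theo:main} and \ref{theo:rates}. For the necessity, let $Q:X\to Y$ be the operator of Theorem \ref{theo:sharp}(i). Since $\|Q\|\le1$, the map
\[
Jx:=\big((I-Q^*Q)^{1/2}x,\;Qx\big)
\]
is an isometry of $X$ into $H:=X\oplus Y$. Take $U:=J(X)$ and $W=V:=X\oplus\{0\}$. Then $P_{V^\perp}Jx=(0,Qx)$, so $J$ carries the runs of \eqref{iter} for $(Q,0)$ with $\lambda_n\equiv1$ and $p_{-1}=0$ to runs of \eqref{CGAP}. For the run of Theorem \ref{theo:sharp}(i), $\|u_n\|\to\infty$ although $M=U\cap W\ne\emptyset$.
\end{proof}

The same construction transfers Theorem \ref{theo:sharp}(ii) to two subspaces that meet in a single point, and it transfers the examples of Theorem \ref{theo:HS}(ii) and Proposition \ref{prop:plane} as well.

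The use of CG to accelerate exact alternating projections goes back at least to \cite{HER11}. Among recent results, \cite{BBGM26} proves the strong convergence of a Nesterov-type acceleration for affine subspaces with exact projections. The paper \cite{ZC26} gives local linear convergence of Chebyshev acceleration on manifolds, including certain inexact projection maps, when the Friedrichs angle is positive. Parts (i) and (ii) of Corollary \ref{cor:AP} are global and need no condition on the angle.

\section{Conclusion}

For conjugate gradients with a line search accurate to $10\%$, square summability of the relative residual tolerances is exactly the condition under which the convergence dichotomy of alternating projections survives for every pair of affine subspaces. The same condition suffices from any initial direction and under any restarting or damping. For the undamped method with a standard start and small tolerances, summability of the residual and line-search tolerances also preserves the accelerated rates. The Hestenes--Stiefel step, although equivalent to the line search in the exact method, can diverge once the total error exceeds $1/2$.

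Two quantitative questions remain open. One is the largest constant that can replace $1/10$ in \eqref{LS}. The other is whether the exponents $2s$ of Theorem \ref{theo:rates}(i) are optimal.

\end{document}
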